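# A Short Proof of Convergence to Global Minima for Diffusions with a Gain Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng, Georgii and Brown found gain functions for which the solution of $dx_t=\eta(t)(-\nabla U(x_t)\,dt+\beta(t)\,dB_t)$ converges in probability to the set of global minima of $U$. Their proof rests on the convergence theorem for simulated annealing. We give a direct proof, using one bounded monotone functional and the Cauchy–Schwarz inequality along a path. We assume that $U$ is $C^2$, tends to infinity and has finite critical depth $d$, that $e^{-\alpha U}$ is integrable for some $\alpha>0$, and that the diffusion does not explode. The proof covers every noise constant $\gamma>\sqrt{2d}$, and we show that this threshold cannot be lowered.

**Keywords:** Simulated annealing; gain function; critical depth; Hellinger integral; stochastic approximation.

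## 1 Introduction

A standard continuous time model of stochastic approximation is the SDE

$$dx_t=\eta(t)\big(-\nabla U(x_t)\,dt+\beta(t)\,dB_t\big), \tag{1.1}$$

where $B$ is a Brownian motion in $\mathbb R^N$ and $\eta,\beta$ are positive. Under the classical conditions $\int\eta=\infty$ and $\int\eta^2\beta^2<\infty$, the process may be caught in a local minimum. Feng, Georgii and Brown [3] showed how to choose the gain function $(\eta,\beta)$ so that it finds the global minima, and showed that $\beta\equiv1$ is possible. They change time to obtain the annealing diffusion

$$dv_s=-\nabla U(v_s)\,ds+\sqrt{2T(s)}\,dW_s \tag{1.2}$$

and then quote its convergence. The difficulty lies in this quoted result.

Earlier proofs of the convergence of (1.2) use large deviations [2, 8], or low temperature estimates of a spectral gap [7], a logarithmic Sobolev constant [10, 11] or a weak Poincaré inequality [14]. The work closest to ours is that of Fournier and Tardif [4]. They show by an entropy computation that the process does not escape to infinity, prove that it is eventually confined to a compact set, and then apply [7] on a torus.

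Our idea is to show only that the density of $v_s$ has the same exponential order as $e^{-U/T(s)}$. This is measured by a bounded functional which increases with time. Since it is bounded, its derivative is very small along some sequence of times. A path estimate shows that the functional approaches its largest possible value along this sequence, and monotonicity takes care of all other times. Apart from basic stochastic calculus, the only outside input is local regularity for parabolic equations.

In section 2.1 we prove the two theorems of [3]. In section 2.2 we verify that our threshold is the critical one and compare the proof with earlier ones. Section 3 records the consequences for the Robbins–Monro and Kiefer–Wolfowitz procedures in continuous time.

## 2 Main Results

### 2.1 Convergence to the Global Minima

Let $U\in C^2(\mathbb R^N)$ tend to $\infty$ as $|x|\to\infty$. We normalize $\min U=0$ and put $A=\{U=0\}$. The *critical depth* is

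$$d=\sup_{x}\ \inf_{w}\ \max_{0\le r\le1}\big(U(w(r))-U(x)\big),$$

where $w$ runs over the continuous paths from $x$ to $A$. We assume throughout that

$$d<\infty,\qquad \int e^{-\alpha U}dx<\infty\quad\text{for some }\alpha>0, \tag{2.1}$$

and, as in [3], that the diffusion is nonexplosive. Put $\gamma_0=\sqrt{2d}$. We first check that the potentials of [3] are included.

**Example 1** The growth condition of [3] is printed as $\partial U/\partial x_i>c>0$ for all $i$ and $|x|>R$. Taken literally it forces $U(-r,\dots,-r)\to-\infty$, so that there is no global minimum. It has to be read as a condition on the outward slope, and any of the following readings will do:

- $x\cdot\nabla U\ge c|x|$ for $|x|>R$;
- $\operatorname{sgn}(x_i)\,\partial_iU\ge c$ whenever $|x_i|>R$;
- $|\nabla U|\ge c$ for $|x|>R$, and $U$ is bounded below.

In each case every point is joined to $Q=[-R,R]^N$ by a path on which $U$ falls by at least $c$ per unit length. One uses a ray, coordinate segments, or steepest descent, respectively. Hence $U(x)\ge\min_QU+c\operatorname{dist}(x,Q)$ and $d\le\max_QU-\min_QU$, so our assumptions on $U$ hold. The further hypothesis of [3], that the local minima are finitely many and isolated, is not needed.

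**Theorem 1** *Under the assumptions above, let $\gamma>\gamma_0$ and $c_1>1$. Let $\eta$ be positive and locally integrable, with*

$$\int_0^\infty\eta(u)\,du=\infty,\qquad \beta(t)=\frac{\gamma}{\sqrt{\eta(t)\log\big(\int_0^t\eta(u)\,du+c_1\big)}}. \tag{2.2}$$

*Then for all $x\in\mathbb R^N$ and $\varepsilon>0$, the solution of (1.1) started at $x$ satisfies*

$$\lim_{t\to\infty}\mathbb P\big(\operatorname{dist}(x_t,A)<\varepsilon\big)=1. \tag{2.3}$$

**Proof** As in [3], let $t(s)$ be the inverse of $t\mapsto\int_0^t\eta$. By Lévy's theorem $W_s=\int_0^{t(s)}\sqrt\eta\,dB$ is a Brownian motion, and $v_s=x_{t(s)}$ solves (1.2) with $T(s)=\gamma^2/(2\log(s+c_1))$. With $\kappa=\gamma^2/2$ we have

$$T\text{ smooth},\qquad T(s)\downarrow0,\qquad \int_0^\infty e^{-\kappa/T(s)}ds=\infty,\qquad \kappa>d. \tag{2.4}$$

Since $U$ is bounded away from $0$ outside the $\varepsilon$-neighborhood of $A$, it suffices to prove that $\mathbb E\,e^{-U(v_s)}\to1$.

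We use the following standard fact (see Remark 1). For $s>0$ the law $P_s$ of $v_s$ has a strictly positive density $p$, of class $C^1$ in $s$ and $C^2$ in $x$, and

$$\partial_sp=\operatorname{div}(T\nabla p+p\nabla U). \tag{2.5}$$

We write $E_s$ for integration against $P_s$.

*Step 1. The functional.* Let $\nu$ be the probability measure proportional to $e^{-\alpha U}dx$, and set

$$\rho=\frac{dP_s}{d\nu},\qquad b=\frac1{T}-\alpha,\qquad \xi=U+\frac{\log\rho}{b}.$$

We consider only $s\ge s_0$, where $s_0>0$ is fixed with $b(s_0)\ge\max(2,\alpha)$. In this notation (2.5) reads

$$\partial_sp=Tb\operatorname{div}(p\nabla\xi). \tag{2.6}$$

For $0<\lambda\le1$ put $q=1-\lambda/b$. Both $q$ and $Tb$ lie in $[\frac12,1]$, and $q$ increases to $1$. Define

$$u=\rho\,e^{-\lambda\xi}=\rho^{q}e^{-\lambda U},\qquad G_\lambda(s)=\int u\,d\nu=E_s\,e^{-\lambda\xi}.$$

Since $u\le(\rho e^{-\lambda U})^q$, Jensen's inequality for $\nu$ gives, for every Borel set $S$,

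$$E_s[e^{-\lambda\xi};S]\le\big(E_s[e^{-\lambda U};S]\big)^{q}\le1. \tag{2.7}$$

In particular $G_1(s)^2\le E_se^{-U}$. So it is enough to show that $G_1(s)\to1$.

*Step 2. Monotonicity.* We claim that $F_\lambda=G_\lambda-\lambda/b$ satisfies

$$F_\lambda(s'')-F_\lambda(s')\ \ge\ \frac\lambda8\int_{s'}^{s''}E_s\big[e^{-\lambda\xi}|\nabla\xi|^2\big]\,ds\qquad(s_0\le s'\le s''). \tag{2.8}$$

We have $\partial_su=qe^{-\lambda\xi}\partial_s\rho+q'u\log\rho$. Here $q'\ge0$, and $u\log\rho\ge-1/(eq)\ge-1$ because $z\log z\ge-1/e$. For $\chi\in C_c^\infty(\mathbb R^N)$, equation (2.6) and an integration by parts therefore give

$$\begin{aligned}
\frac{d}{ds}\Big(\int\chi^2u\,d\nu-\frac\lambda b\Big)
&\ge qTb\int u\,\big(\lambda\chi^2|\nabla\xi|^2-2\chi\nabla\chi\cdot\nabla\xi\big)\,d\nu\\
&\ge\frac\lambda8\int\chi^2u\,|\nabla\xi|^2d\nu-\frac2\lambda\sup|\nabla\chi|^2 .
\end{aligned}$$

The second line uses $2\chi\nabla\chi\cdot\nabla\xi\le\frac\lambda2\chi^2|\nabla\xi|^2+\frac2\lambda|\nabla\chi|^2$ and $\int u\,d\nu\le1$. Now take $0\le\chi\le1$ with $\chi(0)=1$, replace $\chi$ by $\chi(\cdot/n)$, and integrate over $[s',s'']$. As $n\to\infty$, dominated convergence on the left and Fatou's lemma on the right give (2.8).

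Since $F_1\le1$, the function $s\mapsto E_s[e^{-\xi}|\nabla\xi|^2]$ is integrable on $[s_0,\infty)$. By (2.4), $e^{-\kappa b}$ is not. Hence there are times $s_n\to\infty$ at which

$$E_s\big[e^{-\xi}|\nabla\xi|^2\big]\le e^{-\kappa b}. \tag{2.9}$$

*Step 3. A path estimate.* We show that for every $\delta>0$,

$$E_s[e^{-\xi};\ \xi>\delta]\to0\qquad\text{along }s=s_n. \tag{2.10}$$

By (2.7) the set $\{U>M\}$ contributes at most $e^{-M/2}$, and $\{U\le M\}$ is compact. So it suffices to show that each point $x$ has a neighborhood whose contribution tends to $0$.

Put $f=e^{(b-1)\xi/2}$, so that $\rho e^{-\xi}=f^2e^{-bU}$. By (2.7) and (2.9),

$$\int f^2e^{-bU}d\nu\le1,\qquad \int|\nabla f|^2e^{-bU}d\nu\le b^2e^{-\kappa b}. \tag{2.11}$$

Fix $0<\theta\le\delta/4$ with $d+2\theta<\kappa$. Since $b\ge2$, we have $f>e^{\theta b}$ on $\{\xi>\delta\}$.

By the definition of $d$ and the continuity of $U$, there are a piecewise linear path $w$ from $x$ to $A$ and an open ball $V$ centered at $0$ such that

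$$U>U(x)-\theta\ \text{ on }x+V,\qquad U<U(x)+d+\theta\ \text{ on }\Gamma=w([0,1])+V,\qquad U<\theta\ \text{ on }w(1)+V.$$

Let $Y,Y'$ be independent and uniform on $V$, and put $Z_r=w(r)+(1-r)Y+rY'$. This random path stays in $\Gamma$, has bounded speed, and has independent endpoints. Each $Z_r$ has density at most $2^N/|V|$, because $r$ or $1-r$ is at least $\frac12$. On the bounded set $\Gamma$, the measure $\nu$ is comparable to Lebesgue measure. So Cauchy–Schwarz and (2.11) give, with constants $C$ independent of $n$,

$$\mathbb E\big(f(Z_0)-f(Z_1)\big)^2\le C\int_0^1\mathbb E|\nabla f(Z_r)|^2dr\le C\int_\Gamma|\nabla f|^2d\nu\le Cb^2e^{(U(x)+d+\theta-\kappa)b}.$$

The first bound in (2.11) gives $\mathbb Ef(Z_1)^2\le Ce^{\theta b}$. By Markov's inequality, the event $\{f(Z_1)\le\frac12e^{\theta b}\}$ has probability at least $\frac12$ for large $n$. This event is independent of $Z_0$, and on it $f(Z_0)>e^{\theta b}$ implies $f(Z_0)\le2(f(Z_0)-f(Z_1))$. Therefore

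$$\mathbb E\big[f(Z_0)^2;\ f(Z_0)>e^{\theta b}\big]\le8\,\mathbb E\big(f(Z_0)-f(Z_1)\big)^2 .$$

Since $Z_0$ is uniform on $x+V$, the contribution of $x+V$ to (2.10) is at most

$$Ce^{-(U(x)-\theta)b}\,\mathbb E\big[f(Z_0)^2;\ f(Z_0)>e^{\theta b}\big]\le Cb^2e^{(d+2\theta-\kappa)b}\to0 .$$

This proves (2.10).

*Step 4. Conclusion.* Let $0<\delta<M$, and split $G_\lambda$ over the sets $\{\xi\le\delta\}$, $\{\delta<\xi\le M\}$ and $\{\xi>M\}$. By (2.8) and (2.7),

$$F_\lambda(s_0)\le G_\lambda(s)\le P_s(\xi\le\delta)^{q}+e^{M}E_s[e^{-\xi};\xi>\delta]+e^{-\lambda M}.$$

Let $s=s_n\to\infty$, and then $M\to\infty$. Since $q\to1$, (2.10) yields

$$\liminf_n P_{s_n}(\xi\le\delta)\ \ge\ F_\lambda(s_0)=E_{s_0}e^{-\lambda\xi}-\frac{\lambda}{b(s_0)}.$$

Letting $\lambda\downarrow0$ and using Fatou's lemma, we get $P_{s_n}(\xi\le\delta)\to1$. Thus $\liminf G_1(s_n)\ge e^{-\delta}$ for every $\delta>0$, so $F_1(s_n)\to1$. As $F_1$ is nondecreasing, $F_1(s)\to1$. Hence $G_1(s)\to1$. $\square$

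**Remark 1.** Here are references for (2.5) when $U$ is only $C^2$. A diffusion with locally bounded drift and a smooth nondegenerate diffusion coefficient has, for $s>0$, a continuous density whose spatial gradient is locally square integrable in $(s,x)$ [1, Chapter 6]. Thus $h=pe^{U/T}$ is a weak solution of

$$\partial_sh=T\Delta h-\nabla U\cdot\nabla h+(1/T)'\,Uh .$$

Weak solutions of such an equation with locally Hölder coefficients are classical [9, Chapter III, §12], and $h>0$ by the strong maximum principle. These facts are local and qualitative. No bound uniform in $T$ is used.

**Remark 2.** The proof uses nothing about $T$ except (2.4). It therefore gives the convergence of (1.2) for every cooling schedule satisfying (2.4) with some $\kappa$, under the same standing assumptions.

We turn to the case $\beta\equiv1$. The equation for the gain is solved in [3] by the contraction mapping theorem on successive intervals. It can be integrated directly.

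**Theorem 2** *Under the standing assumptions, let $\gamma>\gamma_0$ and $c_1>1$. The equation*

$$\eta(t)=\frac{\gamma^2}{\log\big(\int_0^t\eta(u)\,du+c_1\big)} \tag{2.12}$$

*has exactly one positive locally integrable solution. For this gain, the solution of $dy_t=\eta(t)(-\nabla U(y_t)\,dt+dB_t)$ satisfies (2.3) from every initial point. Moreover, with $m(t)=\eta(0)t+c_1$,*

$$\frac{\gamma^2}{\log m(t)}\le\eta(t)\le\frac{\gamma^2}{\sqrt{\log c_1\,\log m(t)}}. \tag{2.13}$$

The bounds (2.13) are those of [3, (2.16)], simplified by means of $\eta(0)\log c_1=\gamma^2$.

**Proof** In terms of $S(t)=c_1+\int_0^t\eta$, equation (2.12) says that $S'\log S=\gamma^2$ and $S(0)=c_1$. Equivalently,

$$S\log S-S=\gamma^2t+c_1\log c_1-c_1. \tag{2.14}$$

The function $z\log z-z$ has positive derivative on $[c_1,\infty)$ and tends to infinity. So (2.14) has a unique solution $S\ge c_1$, which is smooth and increases to $\infty$. Thus (2.2) holds with $\beta\equiv1$, and Theorem 1 applies.

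Since $\eta\le\eta(0)$ we have $S\le m$, which gives the lower bound. For the upper bound, integrate

$$\big((\log S)^2\big)'=\frac{2\gamma^2}{S}\ge\frac{\gamma^2}{m}=(\log c_1\,\log m)'$$

from $0$ to $t$. $\square$

### 2.2 Relation with Simulated Annealing

In [3] the threshold for $\gamma$ is described as the critical value of simulated annealing for $U$. The next proposition shows that no valid threshold is smaller than $\sqrt{2d}$, so Theorems 1 and 2 cover the whole range claimed there. It is not used in their proofs. Trapping results of this kind go back to [6, 7].

**Proposition 1** *In the setting of Theorem 1, suppose instead that $0<\gamma<\gamma_0$. Then there is $\varepsilon>0$ for which (2.3) fails from every initial point.*

**Proof** Choose $\kappa$ with $\gamma^2/2<\kappa<d$, so that $\int_0^\infty e^{-\kappa/T}ds<\infty$. There are a point $z$ and $\delta>0$ such that every path from $z$ to $A$ reaches the level $U(z)+\kappa+2\delta$. Put $\ell=U(z)+\delta$, and let $D$ be the component of $\{U<\ell+\kappa+\delta\}$ containing $z$. Its closure is compact and disjoint from $A$.

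Take $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$ and $\chi=1$ near the compact set $D\cap\{U\le\ell+\kappa\}$. Take also a smooth domain $D'$ with $\operatorname{supp}\chi\subset D'\subset D$, and a smooth probability density $g$ with compact support in $D\cap\{U<\ell\}$. Write $L_s=T\Delta-\nabla U\cdot\nabla$ and

$$\psi_s=e^{-(U-\ell)/T(s)},\qquad k_s=(1/T)'(s)\,(U-\ell)^+ .$$

Then $L_s^*\psi_s=0$ and $\partial_s\psi_s\ge-k_s\psi_s$, with equality on $\{U>\ell\}$.

Start $v$ with density $g$ at a time $\sigma$ so large that $g\le\psi_\sigma$. Kill it at rate $k_s$ and on leaving $D'$. The density $\tilde p$ of the killed process solves $\partial_s\tilde p=L_s^*\tilde p-k_s\tilde p$ with zero boundary values, so $\tilde p\le\psi$ by the maximum principle. Hence, for all $s\ge\sigma$,

$$\int\chi\tilde p_s\,dx\ge1-\int_\sigma^\infty\!\!\int_D\big(|L_r\chi|+k_r\big)\psi_r\,dx\,dr\ge1-C\int_\sigma^\infty e^{-\kappa/T(r)}dr-\int_{D\cap\{U>\ell\}}\psi_\sigma\,dx .$$

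The right side exceeds $\frac12$ for large $\sigma$. So the process started from $g$ stays in $D$ forever with probability at least $\frac12$. From any initial point at time $0$, the density of $v_\sigma$ is positive and continuous, and thus dominates a positive multiple of $g$. The Markov property completes the proof. $\square$

Several ideas in the proof of Theorem 1 have earlier sources.

- The constant $d$ and integral conditions such as (2.4) come from Hajek's theorem for finite Markov chains [6].
- The integrability assumption in (2.1), the reference measure $\nu$ and the normalization by $1/T-\alpha$ appear in Fournier and Tardif [4, Lemma 5]. Their entropy estimate is essentially a bound on $E_s\xi$, which is formally $-\partial_\lambda G_\lambda$ at $\lambda=0$.
- $G_\lambda$ is the Hellinger (or Rényi) integral of order $q$ between $P_s$ and $e^{-bU}\nu$. Its dissipation at fixed temperature is a standard computation; see [12]. Exponents that vary with time are familiar from Gross [5]. The cutoff in Step 2 is Caccioppoli's, and the use of times of small dissipation follows LaSalle's invariance principle.
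- Step 3 is a local variant of the path method of Holley, Kusuoka and Stroock [7]. Wang and Zhu [13] also compare with small balls at the global minima. Under a relaxation hypothesis within each global well, they obtain convergence rates without mixing between those wells.

The simplification comes from using an order $q<1$ which tends to $1$ at the speed of the cooling. The functional is then bounded, so no moment estimate, initial entropy bound or heat kernel bound is needed. The total error caused by cooling is the explicit term $\lambda/b$, so there is no differential inequality to close by a global functional inequality. Finally, letting $\lambda\downarrow0$ in Step 4 rules out loss of mass at infinity, which replaces the confinement argument of [4].

The argument gives no rate of convergence, in contrast to [11, 13]. It also uses the gradient form of the drift, so it does not address the more general drifts mentioned in a remark of [3].

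## 3 Applications to Statistical Procedures

The continuous time Kiefer–Wolfowitz and Robbins–Monro procedures considered in [3] are, respectively,

$$dX_t=a(t)\Big(-\nabla U(X_t)\,dt+\frac{dB_t}{c(t)}\Big),\qquad dY_t=a(t)\big(-\nabla U(Y_t)\,dt+dB_t\big).$$

Both have the form (1.1), and we recover the third theorem of [3].

**Theorem 3** *Under the standing assumptions of section 2.1, let $\gamma>\sqrt{2d}$ and $c_1>1$. The following hold from every initial point.*

1. *Suppose that $a$ is positive and locally integrable, $\int_0^\infty a=\infty$, and*
$$c(t)=\frac1\gamma\sqrt{a(t)\log\Big(\int_0^ta(u)\,du+c_1\Big)}.$$
*Then $\operatorname{dist}(X_t,A)\to0$ in probability.*

2. *Suppose that $a(t)=\gamma^2/\log S(t)$, with $S\ge c_1$ given by (2.14). Then $\operatorname{dist}(Y_t,A)\to0$ in probability.*

**Proof** Apply Theorem 1 with $(\eta,\beta)=(a,1/c)$, and Theorem 2 with $\eta=a$. $\square$
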